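# What a Mutual Information Learned Regressor Learns: a Rate-Distortion Viewpoint of Weight Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

The mutual information learned regressor (MILR) of Yi et al. adds a label entropy term of weight $\lambda$ to the mean square error (MSE). Under weight sharing, this term scores each label against the mixture of all predictions in its batch. We ask which regressor minimizes the expected batch loss. We first show that a correctly specified model is recovered at every batch size. We then solve the problem for a Gaussian model of any fixed variance $s$, on data with $n\to\infty$ i.i.d. sub-Gaussian coordinates and batches of size $e^{\alpha n}$. Below an explicit threshold on $\alpha$, the regularizer has an exponentially small effect. Above it, outside a degenerate case, every near-minimizer is all-or-nothing: it predicts the conditional mean except on an explicit fraction of the inputs, where it outputs codewords of a lossy code for the labels. Its excess risk is
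$$(1+o(1))\min\big\{\lambda\max(2s,|D'(\alpha)|),\ nw\big\},$$
where $D$ is the distortion-rate function of the labels and $w$ is a one-dimensional transport cost. In particular, the risk need not be monotone in the batch size, and the minimizer can be nonlinear even for jointly Gaussian data.

## 1 Introduction

Many regression systems are trained with two losses. One asks each prediction to be close to its label. The other asks the predictions as a whole to account for the distribution of the labels. It is natural to expect a compromise in which every prediction moves a little, and for a Wasserstein penalty this is a theorem [8]. We show that the label entropy penalty of MILR behaves very differently.

### 1.1 Label Entropy Regularization

Yi et al. [21] train a conditional density $q(y|x)$ together with a label density $q_Y(y)$, penalizing the cross entropy of each. They analyze stochastic gradient descent (SGD) when the two densities have separate parameters. In that case the problem decouples, and the penalty has no influence on the predictions.

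They also propose a weight sharing version, whose analysis they leave open. There $q_Y$ is the average of $q(\cdot|x_i)$ over the batch. Since this average sits inside a logarithm, each batch size defines a different objective.

### 1.2 The Regressor Selected by Weight Sharing

Our question is which function minimizes this objective, and what its generalization loss is.

In the regularizer, a label can be explained by its own prediction or by the other predictions in the batch. The other predictions are independent of the label, so they act as a random codebook. In a small batch the label's own prediction wins, and the regularizer repeats the MSE. In a large batch the codebook wins. Thinning a codebook by a factor $\epsilon$ costs only a multiple of $\log(1/\epsilon)$, whereas turning a fraction $\epsilon$ of the predictions into codewords costs a multiple of $\epsilon n$. The minimizer therefore gives up some inputs and leaves the rest alone. We prove this and find the constants.

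### 1.3 Related Works

The closest line of work is the distortion-perception tradeoff [3]. Freirich et al. [8] solved it for the Wasserstein-2 distance, where the optimal estimator interpolates linearly between the conditional mean and its optimal transport to the label law. Jaffe et al. [10] treat empirical Bayes denoising under distributional constraints. García Trillos and Sen [9] penalize, as MILR does, the law of a prediction after model noise is added. For their Wasserstein penalty they prove that minimizers exist and identify the limit of infinite weight. These works do not consider a batch inside the penalty. For the likelihood penalty, we determine the minimizer as a function of both the weight and the batch size. The observation that mixing a good density into a bad one costs little log-likelihood in high dimension appears in Theis et al. [18].

A second line concerns in-batch information estimates. Their ceiling at the logarithm of the batch size is well known [14, 15]. Minimizers of minibatch contrastive losses are studied in [5, 11], and Theorem 2.1 below is an elementary analogue of the consistency result of [13]. In contrastive losses the batch term has the opposite sign. Our threshold is in general smaller than the mutual information.

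A third line concerns random codes [1, 6] and the random energy model [7]. Biroli and Mézard [2] found the freezing transition of that model in high-dimensional kernel density estimates, and the two branches of $\max(2s,|D'(\alpha)|)$ reflect the same transition. Such first-order results determine a log-likelihood up to $o(n)$, and the finite blocklength expansions of [12] have remainders of order $\log n$. We need increments accurate to $o(1)$, for a codeword law that is itself unknown. We obtain them by swapping two coordinates of a codeword, in the spirit of exchangeable pairs [17].

Our contributions are as follows. First, we show that the batch loss is a proper loss, and that an infinite batch costs at most $2s\lambda$ in risk. Second, we find the sharp batch size threshold for general product data. Third, above the threshold we determine the risk and the form of every near-minimizer. This shows that the bound $2s\lambda$ is sharp and that finite batches can exceed it by any factor. All proofs are in Appendix A.

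## 2 Mutual Information Learning Loss with Weight Sharing

Let $(X^i,Y^i)$, $i\le N$, be i.i.d. copies of $(X,Y)$, where $Y\in\mathbb R^n$. For $\lambda>0$, the expectation of the weight sharing loss of [21] is
$$\mathcal L_N(q)=\mathbb E\Big[\log\frac1{q(Y^1|X^1)}+\lambda\log\frac1{\bar q(Y^1)}\Big],\qquad \bar q=\frac1N\sum_{i=1}^Nq(\cdot|X^i).\tag{1}$$
This is the objective whose gradient is estimated by SGD with fresh batches. The population loss of [21] is the case $N=\infty$, in which $\bar q=\mathbb E\,q(\cdot|X)$.

**Theorem 2.1** (Properness at Every Batch Size). *Let $1\le N\le\infty$. Suppose that $Y$ has conditional density $p(y|x)$, and that both logarithms in $\mathcal L_N(p)$ are integrable. Then for every conditional density $q$,*
$$\mathcal L_N(q)-\mathcal L_N(p)=\mathbb E\,\mathrm{KL}\big(p(\cdot|X)\,\|\,q(\cdot|X)\big)+\lambda\,\mathbb E\,\mathrm{KL}(\bar p\,\|\,\bar q).$$

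Theorem 2.1 shows that the regularizer moves the minimizer only under misspecification. We therefore turn to the model behind the MSE,
$$q(\cdot|x)=\mathcal N(f(x),sI_n),$$
where $s>0$ is fixed and $f$ is any square integrable function. Section 2 of [21] takes $s=1$. Write $f^*(x)=\mathbb E[Y|X=x]$ and
$$\mathcal R(f)=\mathbb E\|Y-f(X)\|^2,\qquad \mathcal E(f)=\mathcal R(f)-\mathcal R(f^*),\qquad \Delta_N(f)=\mathcal L_N(f)-\inf_{f'}\mathcal L_N(f').$$
These are the generalization loss, the excess risk and the optimization gap. Note that $\mathcal E(f)=\mathbb E\|f(X)-f^*(X)\|^2$.

**Theorem 2.2** (Dimension-Free Bound for the Population Loss). *If $X$ has no atoms and $\mathbb E\|Y\|^2<\infty$, then every $f$ satisfies*
$$\mathcal E(f)\le2s\big(\sqrt\lambda+\sqrt{\Delta_\infty(f)}\big)^2.$$

Theorem 2.2 limits the excess risk of a minimizer to $2s\lambda$, summed over all $n$ coordinates. The next two sections determine how this budget is spent, and what replaces it when the batch is finite.

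## 3 Label Entropy Learning as Lossy Compression

We make the following assumption in the rest of the paper.

**Assumption.** The coordinates $(X_k,Y_k)$, $k\le n$, are i.i.d. copies of a fixed pair $(X_0,Y_0)\in\mathbb R^d\times\mathbb R$. Neither $X_0$ nor $Y_0$ has atoms, and $Y_0$ is sub-Gaussian. With $\eta(X_0)=\mathbb E[Y_0|X_0]$, the noise $Z_0=Y_0-\eta(X_0)$ satisfies $\mathbb E[e^{tZ_0}|X_0]\le e^{\nu t^2/2}$ for some constant $\nu$ and all $t$.

Let $P$ be the law of $Y_0$, let $\mu$ be the law of $\eta(X_0)$, and let $\sigma^2=\mathbb EZ_0^2$. For a law $\Pi$ on $\mathbb R^2$, let $I(\Pi)$ be the mutual information of its coordinates and let $d(\Pi)=\int(y-\theta)^2\,d\Pi$. Define
$$D(R)=\inf\{d(\Pi):I(\Pi)\le R\},\qquad \Phi(t)=\inf\Big\{I(\Pi)+\frac{d(\Pi)}{2t}\Big\},\tag{2}$$
where $\Pi$ ranges over laws with first marginal $P$. We write $W_2$ for the Wasserstein-2 distance. The next lemma collects standard facts of rate-distortion theory [1, 16] in the form we need.

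**Lemma 3.1** (The Optimal Test Channel). *Let $t>0$.*

*(a) The problem defining $\Phi(t)$ has a unique minimizer $\Pi_t$. Its second marginal $Q_t$ is sub-Gaussian, and*
$$\frac{d\Pi_t}{d(P\otimes Q_t)}=\frac{e^{-(y-\theta)^2/2t}}{z_t(y)},\qquad z_t(y)=\int e^{-(y-\theta)^2/2t}\,dQ_t(\theta).\tag{3}$$
*Write $R_t=I(\Pi_t)$ and $D_t=d(\Pi_t)$. The variance of $Q_t$ is $\operatorname{Var}Y_0-D_t$.*

*(b) Suppose that the first marginals of $\Pi^j$ converge to $P$ in $W_2$, and that $\limsup_j\{I(\Pi^j)+d(\Pi^j)/2t\}\le\Phi(t)$. Then $\Pi^j\to\Pi_t$ in $W_2$, and $I(\Pi^j)\to R_t$.*

*(c) $R_t$ is continuous in $t$ and tends to $0$ as $t\to\infty$.*

The proof also shows that $\Phi(t)+\frac12\log(2\pi t)$ is the least label cross entropy of a Gaussian location mixture of variance $t$. Thus $\Phi(t)-\sigma^2/2t$ is the difference of cross entropies that [21] uses to estimate mutual information, computed for one coordinate. For $\alpha>0$, define
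$$\alpha_c=\sup_{t\ge s}\Big\{\Phi(t)-\frac{\sigma^2}{2t}\Big\},\qquad \tau=\min\{t\ge s:R_t\le\alpha\},\qquad w=W_2^2(\mu,Q_\tau).\tag{4}$$
For $N=\infty$ we take $\tau=s$.

**Lemma 3.2** (The Threshold). *We have $0\le\alpha_c\le I(X_0;Y_0)$, and $\alpha_c>0$ unless $\eta(X_0)$ is constant. For $\alpha\in(0,\infty)$, put*
$$m=\frac s\tau\in(0,1],\qquad u^*=\frac{D_\tau}{2s}+R_\tau-\alpha.$$
*Then $mu^*=\Phi(\tau)-\alpha$ and $2\tau=\max(2s,|D'(\alpha)|)$. Moreover, $u^*>\sigma^2/2s$ if $\alpha<\alpha_c$, and $u^*<\sigma^2/2s$ if $\alpha>\alpha_c$.*

Up to a common constant, $nu^*$ is the cost of explaining a label by the other predictions, and $n\sigma^2/2s$ is the cost of explaining it by its own. Lemma 3.2 says that these costs cross at $\alpha_c$.

## 4 Minimizers of the Mutual Information Learning Loss

We now let $n\to\infty$. Both $N$ and $\lambda$ may depend on $n$.

**Theorem 4.1** (Small Batches Reduce MILR to MSE Minimization). *Suppose that $\limsup\frac1n\log N<\alpha_c$. There is $c>0$ such that, for all large $n$, all $\lambda>0$ and all $f$,*
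$$\mathcal E(f)\le2s\Delta_N(f)+\lambda e^{-cn}.$$

For $y,\theta\in\mathbb R^n$, let $\hat P_y$ be the empirical law of the entries $y_k$, and let $\hat P_{y,\theta}$ be that of the pairs $(y_k,\theta_k)$. Let $\pi^*$ be the monotone coupling of $\mu$ and $Q_\tau$. Our main result is the following.

**Theorem 4.2** (All-or-Nothing Regression Above the Threshold). *Suppose that $\frac1n\log N\to\alpha\in(\alpha_c,\infty)$, or that $N=\infty$. Suppose also that $w>0$ and $|\log\lambda|=o(n)$. If $\Delta_N(f_n)=o(\min(\lambda,n))$, then*
$$\mathcal E(f_n)=(1+o(1))\min\{2\tau\lambda,\ nw\}.\tag{5}$$
*Moreover, with $\epsilon_n=\min\{1,\,2\tau\lambda/(nw)\}$, there are sets of inputs $S_n$ such that*

*(i) $\mathbb P(X\in S_n)=(1+o(1))\epsilon_n$;*

*(ii) $\mathbb E\big[\|f_n(X)-f^*(X)\|^2\,\mathbf 1\{X\notin S_n\}\big]=o(\mathcal E(f_n))$;*

*(iii) $\sup_{x\in S_n}W_2\big(\hat P_{f^*(x),f_n(x)},\,\pi^*\big)\to0$.*

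Theorem 4.2 shows that $\lambda$ controls how many inputs are affected, and not how far their predictions move. For fixed $\lambda$, a fraction of order $1/n$ of the inputs carries essentially all of the excess risk. When $\alpha_c<\alpha<R_s$ we have $\tau>s$, so the finite batch exceeds the bound of Theorem 2.2.

The condition $w>0$ holds whenever $D_\tau\ne\sigma^2$, because $\mu$ and $Q_\tau$ then have different variances. By Theorem 2.1, some such condition is necessary.

The constants can be guessed as follows. Using a fraction $\epsilon$ of the inputs as codewords costs $\epsilon nw$ in risk and lowers the rate of the codebook by $\frac1n\log(1/\epsilon)$. This suggests minimizing $\epsilon nw+2\tau\lambda\log(1/\epsilon)$, which gives $\epsilon_n$. The guess differentiates a formula whose error can be far larger than the effect sought. Lemma A.4 replaces that step with a direct comparison between a codebook and a thinned or thickened copy of it.

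## 5 Generalization Performance

### 5.1 Multiple-Output Regression Data Model

In the data model of [21], $Y\sim\mathcal N(0,I_n)$ and $X=\rho Y+\sqrt{1-\rho^2}\,Y'$, where $Y'$ is an independent copy of $Y$ and $\rho\in(0,1)$. Here $f^*(x)=\rho x$.

**Corollary 1** (Phase Diagram for Gaussian Data). *In this model,*
$$\alpha_c=\begin{cases}\frac12\log\frac1{1-\rho^2},& s\le1-\rho^2,\\[2pt] \frac12\big(\log\frac1s+1-\frac{1-\rho^2}s\big),&1-\rho^2\le s\le1,\\[2pt] \frac{\rho^2}{2s},&s\ge1.\end{cases}$$
*Let $s\ne1-\rho^2$, and let $N,\lambda,f_n$ be as in Theorem 4.2. Then $\tau=\max(s,e^{-2\alpha})$ and, with $\rho_\tau=\sqrt{(1-\tau)_+}$,*
$$\mathcal R(f_n)=n(1-\rho^2)+(1+o(1))\min\{2\tau\lambda,\ n(\rho-\rho_\tau)^2\}.$$
*Uniformly on $S_n$, we have $\|f_n(x)-\rho_\tau x\|^2=o(n)$.*

For the unit variance of [21], the threshold is $\log N\sim n\rho^2/2$, which is below the mutual information. Above it, MILR predicts essentially zero on a fraction $\min\{1,2\lambda/(n\rho^2)\}$ of the inputs and $\rho x$ on the rest.

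For $s<1-\rho^2$ and fixed $\lambda$, the limiting excess risk is not monotone in the batch size. It is $0$ below $\alpha_c$ and jumps to $2\lambda(1-\rho^2)$ just above $\alpha_c$. It then decays as $2\lambda N^{-2/n}$ until it reaches $2s\lambda$.

We note that Corollary 1 of [21] states a different threshold for this model, based on the bound $\mathcal R\ge(2\pi e)^{(n-2)/2}(1-\rho^2)^{n/2}$. That bound applies a scalar inequality to vector labels. It fails for $\rho^2<1-1/(2\pi e)$ and large $n$, since $\mathcal R(f^*)=n(1-\rho^2)$. We do not use it.

### 5.2 Bounded Labels

For Gaussian data, choosing the correct variance removes the effect. For bounded labels no choice does.

**Corollary 2** (Bounded Labels Produce Quantized Predictions). *Suppose that $Y_0$ is bounded and that $\mu$ has infinite support. For every $s$ and $\alpha$, the law $Q_\tau$ has finite support and $w>0$.*

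The finiteness of the support is classical [16]. Together with Theorem 4.2, it shows that on $S_n$ the regressor asymptotically quantizes the coordinates of the conditional mean to finitely many levels.

## 6 Conclusions

We determined what the weight sharing MILR loss selects in high dimension. Below a sharp batch size threshold it selects the MSE solution. Above the threshold it turns an explicit fraction of its predictions into a codebook, at a price set by the distortion-rate function of the labels.

The results concern near-global minimizers of the expected loss over all regressors, with a fixed model variance. We do not claim that SGD reaches these minimizers, and we do not address a fixed finite training set. Learned variances and the critical case $\alpha=\alpha_c$ remain open.

## A Missing Proofs

### A.1 Proofs for Section 2

**Proof of Theorem 2.1.** Let $N<\infty$. By symmetry, $Y^1$ in the second term of (1) can be replaced by $Y^J$, where $J$ is an independent uniform index. Given $X^1,\dots,X^N$, the label $Y^J$ has density $\bar p$. Subtracting the two losses gives the formula. For $N=\infty$, the density of $Y$ is $\bar p$, and the same subtraction applies. ∎

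Our competitors will be randomized, with independent randomization for each example. The next lemma shows that this is harmless.

**Lemma A.1** (Removing Randomization). *Let $X$ have no atoms, let $\mathbb E\|Y\|^2<\infty$, and let $\Omega$ be a compact metric space. Let $F(x,\omega)$ be measurable in $x$ and continuous in $\omega\in\Omega$, with $F^*(X)=\sup_\omega\|F(X,\omega)\|\in L^2$. Draw $\omega$ from a kernel given $X$, conditionally independently of $Y$. Then the loss (1) of the prediction $\hat Y=F(X,\omega)$ is at least $\inf_f\mathcal L_N(f)$, for every $N\le\infty$.*

**Proof.** The denseness theorem for Young measures on an atomless space [4, Section 2.2] provides measurable maps $\omega_j$ such that
$$\mathbb E\varphi(X,\omega_j(X))\to\mathbb E\varphi(X,\omega)$$
for every bounded $\varphi$ that is measurable in $x$ and continuous in $\omega$. Put $f_j(x)=F(x,\omega_j(x))$. Taking $\varphi(x,\omega)=\mathbb E[h(Y,F(x,\omega))|X=x]$ with $h$ bounded and continuous shows that $(Y,f_j(X))\to(Y,\hat Y)$ in law.

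For finite $N$, the integrand in (1) is continuous in the labels and predictions, and it is dominated by $C(1+\|Y^1\|^2+F^*(X^1)^2)$. For $N=\infty$, the mixture densities converge pointwise, and Jensen's inequality bounds their logarithms in absolute value by $C(1+\|y\|^2)$. In both cases the losses converge. ∎

**Proof of Theorem 2.2.** Predict $f^*(X)$ with probability $t\in(0,1)$ and $f(X)$ otherwise. The first term of (1) falls by $t\mathcal E(f)/2s$. The new mixture density is at least $1-t$ times the old one, so the second term rises by at most $\lambda t/(1-t)$. Lemma A.1 gives
$$\frac{\mathcal E(f)}{2s}\le\frac{\Delta_\infty(f)}t+\frac\lambda{1-t}.$$
Now take the infimum over $t$. ∎

### A.2 Proofs for Section 3

**Proof of Lemma 3.1.** A sequence as in (b) has bounded second moments, so it is tight. Both $I$ and $d$ are weakly lower semicontinuous. Hence every limit point is a minimizer, and minimizers exist.

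For $Q$ with finite second moment, define $z_Q$ and $\Pi^Q$ as in (3) with $Q$ in place of $Q_t$, and put $L(Q)=-\int\log z_Q\,dP$. If $\Pi$ has first marginal $P$ and $d(\Pi)<\infty$, then
$$\mathrm{KL}(\Pi\|P\otimes Q)+d(\Pi)/2t=\mathrm{KL}(\Pi\|\Pi^Q)+L(Q).$$
The first term is at least $I(\Pi)$, with equality when $Q$ is the second marginal of $\Pi$. Taking $\Pi=\Pi^Q$ gives $L(Q)\ge\Phi(t)$. Taking a minimizer $\Pi$ with second marginal $Q$ then gives $\Pi=\Pi^Q$ and $L(Q)=\Phi(t)$.

By strict convexity of $-\log$, two minimizers of $L$ have the same $z_Q$ almost everywhere under $P$. Since $P$ has no atoms and $z_Q$ is analytic, the two functions agree everywhere. Fourier transformation shows that the two minimizers coincide.

If $(Y_0,\Theta)\sim\Pi_t$, then $\Theta=\mathbb E[Y_0|\Theta]$. Otherwise, replacing $\Theta$ by this conditional mean would reduce $d$ without increasing $I$. This gives the variance formula, and Jensen's inequality shows that $Q_t$ is sub-Gaussian. This proves (a).

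In (b) we now have $\Pi^j\to\Pi_t$ weakly. Both terms of the objective are lower semicontinuous and their sum has upper limit at most $\Phi(t)$, so each term converges. The integral of the positive definite form $y^2+(y-\theta)^2$ therefore converges, which gives convergence in $W_2$.

For (c), $\Phi$ is finite and concave in $1/t$, hence continuous. If $t_j\to t$, part (b) applies to $\Pi_{t_j}$. Finally, $R_t\le\Phi(t)\le\operatorname{Var}Y_0/2t$. ∎

**Proof of Lemma 3.2.** Using the law of $(Y_0,\eta(X_0))$ in (2) gives $\alpha_c\le I(X_0;Y_0)$. Letting $t\to\infty$ in (4) gives $\alpha_c\ge0$. As $t\to\infty$, the limit points of $\Pi_t$ have independent coordinates, so $\liminf D_t\ge\operatorname{Var}Y_0$. Since $2t\Phi(t)\ge D_t$, we get $\alpha_c>0$ when $\operatorname{Var}Y_0>\sigma^2$.

By continuity, either $\tau=s$ or $R_\tau=\alpha$. In both cases $mu^*=\Phi(\tau)-\alpha$. For $t\ge s$,
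$$\frac ts(\Phi(t)-\alpha)\le\frac ts(R_\tau-\alpha)+\frac{D_\tau}{2s}\le u^*,$$
with equality at $t=\tau$. If $\alpha<\alpha_c$, the left side exceeds $\sigma^2/2s$ for some $t$. If $\alpha>\alpha_c$, it is below $\sigma^2/2s$ at $t=\tau$.

The function $D$ is convex, its infimum is attained by the compactness argument above, and $-2t$ is a subgradient at $R_t$. A corner at $\alpha>0$ would give $\Pi_t=\Pi_{t'}$ and $R_t=\alpha$ for some $t\ne t'$. By (3), this forces $Q_t$ to be a point mass, which contradicts $R_t>0$. So $D'(\alpha)$ exists. It equals $-2\tau$ if $R_\tau=\alpha$, and convexity gives $|D'(\alpha)|\le2s$ if $\tau=s$. ∎

### A.3 Three Estimates for Random Codebooks

Fix $\alpha\in(0,\infty)$, and write $\Pi=\Pi_\tau$ and $Q=Q_\tau$. A quantity is *negligible*, written $\mathrm{negl}$, if it is $O(e^{-cn})$ for some $c>0$. The constants may depend on fixed parameters, but not on the regressor or on $\lambda$. An event is *overwhelming* if its complement has negligible probability.

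Convergence in $W_2$ is equivalent to weak convergence together with convergence of second moments [20, Theorem 6.9]. Hence the complement of a $W_2$ ball around a law $\Lambda$ is covered by finitely many half-spaces
$$\Big\{\Lambda':\int\varphi\,d\Lambda'\ge\int\varphi\,d\Lambda+c\Big\},\tag{6}$$
where $c>0$ and $\varphi$ is either bounded and continuous or equal to $\pm\|\cdot\|^2$. By Chernoff's bound, the empirical law of $n$ i.i.d. samples from a sub-Gaussian $\Lambda$ therefore lies in any fixed ball around $\Lambda$ with overwhelming probability.

Given $r>0$, call a pair $(y,\theta)$ *typical* if $W_2(\hat P_{y,\theta},\Pi)\le r$. Let
$$G=\{\theta\in\mathbb R^n:W_2(\hat P_\theta,Q)\le r\}.$$
This set is compact, and every typical pair has $\theta\in G$. Put
$$\ell(y,\theta)=\frac{\|y-\theta\|^2}{2s},\qquad g(v)=1-\exp(-e^v),\qquad \Psi_H(y,u)=(N-1)\int g(u-\ell(y,\theta))\,dH(\theta),$$
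where $H$ is a finite measure on $\mathbb R^n$. Let $\Psi_H^\circ$ be the same expression with the integral restricted to atypical pairs. Both functions increase with $u$, and
$$\tfrac12\min(1,e^v)\le g(v)\le\min(1,e^v)\le e^{mv}.\tag{7}$$
Given $\kappa>0$, put $a=n(u^*-\kappa)$ and $b=n(u^*+\kappa)$. Call $H$ *exchangeable* if it is invariant under permutations of the coordinates.

**Lemma A.2** (First Moment). *Let $\log N\le\alpha n+o(n)$ and $r>0$. For every sufficiently small $\kappa>0$ there is a permutation invariant set $A\subset\mathbb R^n$ such that*
$$\mathbb P(Y\notin A),\qquad \mathbb E[\mathbf 1_A(Y)\Psi_H(Y,a+1)],\qquad \mathbb E[\mathbf 1_A(Y)\Psi_H^\circ(Y,b+1)]$$
*are negligible, uniformly over measures $H$ of mass at most one.*

**Proof.** We use a change of measure, as in [19]. Let $A=\{y:W_2(\hat P_y,P)\le\beta\}$, with $\beta>0$ to be chosen. Then $\mathbb P(Y\notin A)$ is negligible. Fix $\theta$ and a set $B\subset A$ of positive probability, and write
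$$\mathbb E\big[\mathbf 1_B(Y)e^{-m\ell(Y,\theta)}\big]=e^{-nv}.$$
Let $\tilde P$ have density $\mathbf 1_Be^{nv-m\ell(\cdot,\theta)}$ with respect to $P^{\otimes n}$. Let $\bar\Pi$ be the average of $\hat P_{Y,\theta}$ under $\tilde P$. This is the law of $(Y_J,\theta_J)$ for an independent uniform coordinate $J$. Since
$$\mathrm{KL}(\tilde P\|P^{\otimes n})\ge\sum_k\mathrm{KL}(\tilde P_k\|P)\ge nI(Y_J;J)\ge nI(\bar\Pi),$$
we obtain
$$v=\frac1n\mathrm{KL}(\tilde P\|P^{\otimes n})+\frac{d(\bar\Pi)}{2\tau}\ge I(\bar\Pi)+\frac{d(\bar\Pi)}{2\tau}.$$
By convexity of $W_2^2$, the first marginal of $\bar\Pi$ is within $\beta$ of $P$. Lemma 3.1(b) now has two consequences, both uniform in $n$ and $\theta$.

* For $B=A$, we have $v\ge\Phi(\tau)-m\kappa/2$ once $\beta$ is small.
* Cover the atypical empirical laws by finitely many half-spaces (6), with $\Lambda=\Pi$. Let $B$ consist of those $y\in A$ for which $\hat P_{y,\theta}$ lies in a given one. Then $\bar\Pi$ lies in it too, and so stays away from $\Pi$. Hence $v\ge\Phi(\tau)+c_0$ for small $\beta$, where $c_0>0$ depends on $r$ but not on $\kappa$.

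Now use (7), integrate over $H$, and recall that $mu^*=\Phi(\tau)-\alpha$. The two expectations are at most $e^{-nm\kappa/2+o(n)}$ and $e^{n(m\kappa-c_0)+o(n)}$, respectively. Any $\kappa\le c_0/2$ works. ∎

**Lemma A.3** (Covering). *Let $\frac1n\log N\to\alpha$ and $r,\kappa>0$. There are an exchangeable probability measure $H_0$ on $G$ and a constant $c_1>0$ such that $\Psi_{H_0}(Y,b)\ge e^{c_1n}$ with overwhelming probability.*

**Proof.** Let $\Pi'=(1-t)\Pi+tP\otimes Q$, with $t\in(0,1)$ so small that $d(\Pi')\le D_\tau+s\kappa$. By convexity, $R'=I(\Pi')\le(1-t)R_\tau$. Thus $R'\le R_\tau$ and $R'<\alpha$.

By (3) and Jensen's inequality, the function $\imath=\log\frac{d\Pi'}{d(P\otimes Q)}$ satisfies
$$\log t\le\imath(y,\theta)\le-\log z_\tau(y)\le C(1+y^2).$$
For every $c>0$, Chernoff's bound therefore shows that the event
$$F=\Big\{\theta\in G,\ \ \sum_k\imath(y_k,\theta_k)\le n(R'+c),\ \ \ell(y,\theta)\le n\Big(\frac{D_\tau}{2s}+\frac\kappa2+c\Big)\Big\}$$
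is overwhelming under $\Pi'^{\otimes n}$. By Markov's inequality, for $y$ in an overwhelming set its section $F_y$ has conditional probability at least $1/2$. For such $y$, we have $Q^{\otimes n}(F_y)\ge\frac12e^{-n(R'+c)}$.

Let $H_0=Q^{\otimes n}(\cdot\,|\,G)$. By (7),
$$\frac1n\log\Psi_{H_0}(y,b)\ge\min\{\alpha-R'-c,\ R_\tau-R'+\kappa/2-2c\}-o(1).$$
The minimum is positive for small $c$. ∎

The next lemma is the main step. It shows that multiplying the mass of a codeword law by $e^{mh}$ acts like a shift of $u$ by $h$.

**Lemma A.4** (Swapping Two Coordinates). *Let $0<\delta<1/10$. There are $h\in(0,\delta/2]$, $r_0>0$ and $C$ with the following property. Put*
$$h_\pm=(1\pm\delta)h,\qquad \gamma_+=e^{mh(1+2\delta)},\qquad \gamma_-=e^{-mh(1-2\delta)}.$$
*For $r\le r_0$, all large $n$, every exchangeable $H$, every $y$ and every $u\le n(u^*+\alpha/3)$,*
$$\begin{aligned}\gamma_+\Psi_H(y,u)&\ge\Psi_H(y,u+h_-)-C\Psi^\circ_H(y,u+1),\\ \gamma_-\Psi_H(y,u)&\ge\Psi_H(y,u-h_+)-C\Psi^\circ_H(y,u+1).\end{aligned}\tag{8}$$

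**Proof.** Suppose first that $Q$ is not a point mass. For independent pairs $(Y_0,\Theta)$ and $(Y_0',\Theta')$ with law $\Pi$, let
$$\Gamma=(Y_0-Y_0')(\Theta-\Theta')/s.$$
By (3), $\Pi$ is equivalent to $P\otimes Q$. Since the support of $P$ has no isolated points, the support of $\Gamma$ contains some $h\in(0,\delta/2]$. Choose a continuous $\chi:\mathbb R\to[0,1]$, supported in $[h_-,h_+]$, with $\chi(h)=1$. Put $\chi_\pm=\mathbb E\chi(\pm\Gamma)$.

Exchanging $\Theta$ and $\Theta'$ reverses the sign of $\Gamma$ and multiplies the product of the two densities (3) by $e^{-m\Gamma}$. Thus $\chi_-=\mathbb E[e^{-m\Gamma}\chi(\Gamma)]>0$, and
$$e^{mh_-}\le\chi_+/\chi_-\le e^{mh_+}.\tag{9}$$

In dimension $n$, let $\Gamma_{kl}=(y_k-y_l)(\theta_k-\theta_l)/s$. Exchanging $\theta_k$ and $\theta_l$ adds $\Gamma_{kl}$ to $\ell(y,\theta)$ and reverses the sign of $\Gamma_{kl}$. Since $H$ is exchangeable,
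$$\int g(u-\ell)\,\chi(\Gamma_{kl})\,dH=\int g(u-\ell-\Gamma_{kl})\,\chi(-\Gamma_{kl})\,dH.$$
On the right, only values $-\Gamma_{kl}\in[h_-,h_+]$ contribute. Define
$$T_\pm=\frac1{n^2}\sum_{k,l}\chi(\pm\Gamma_{kl})\in[0,1],\qquad J_\pm(u)=(N-1)\int g(u-\ell)\,T_\pm\,dH.$$
Averaging the identity over $k,l$, and using that $g$ increases, gives
$$J_-(u+h_-)\le J_+(u)\le J_-(u+h_+).\tag{10}$$

Each $T_\pm$ is the integral of a bounded continuous function against $\hat P_{y,\theta}\otimes\hat P_{y,\theta}$. Put $\omega=\delta mh/2$. If $r_0$ is small, every typical pair therefore has $e^{-\omega}\le T_\pm/\chi_\pm\le e^\omega$. Consequently
$$\chi_\pm e^{-\omega}(\Psi_H-\Psi^\circ_H)\le J_\pm\le\chi_\pm e^{\omega}\Psi_H+\Psi_H^\circ.$$
Insert these bounds into the first inequality of (10) at $u$, and into the second at $u-h_+$. By (9), this gives (8), because $e^{mh_++2\omega}=\gamma_+$ and $e^{-mh_-+2\omega}=\gamma_-$.

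Suppose now that $Q$ is a point mass. Then $R_\tau=0<\alpha$, so $m=1$ and $u^*=D_\tau/2s-\alpha$. Take $h=\delta/2$. The first inequality of (8) follows from $g(v+h_-)\le e^{h_-}g(v)$, which holds by concavity of $x\mapsto1-e^{-x}$.

For the second, choose $r_0$ so that typical pairs have $\ell\ge n(D_\tau/2s-\alpha/3)$. For these pairs $v=u-\ell\le-n\alpha/3$, so for large $n$,
$$g(v-h_+)\le e^{v-h_+}\le\frac{e^{-h_+}}{1-e^v}\,g(v)\le\gamma_-g(v).$$
The atypical pairs contribute at most $\Psi_H^\circ(y,u+1)$. ∎

### A.4 Proof of Theorem 4.1

We first rewrite the loss using the Gumbel representation of a log-sum-exp. Write $(X,Y)=(X^1,Y^1)$. Let $\xi_i$ be independent standard exponential variables, and put
$$U_i=\ell(Y,f(X^i))+\log\xi_i,\qquad U'=\min_{i\ge2}U_i,\qquad U=\min(U_1,U').$$
Given the batch, $e^U$ is exponential with rate $\sum_ie^{-\ell(Y,f(X^i))}$. Hence
$$2s\mathcal L_N(f)=\mathcal E(f)+2s\lambda\,\mathbb EU+\text{const},\tag{11}$$
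where the constant does not depend on $f$. We also have $\min_i\log\xi_i\le U\le U_1$, and the lower bound has $L^2$ norm $O(n)$.

Let $H_f$ be the law of $f(X)$, and write $\Psi=\Psi_{H_f}(Y,u)$. For $N\ge2$,
$$\mathbb P(U'>u\,|\,Y)=\Big(1-\frac\Psi{N-1}\Big)^{N-1}\in\Big[e^{-\Psi}-\frac1{N-1},\ e^{-\Psi}\Big].\tag{12}$$
These formulas hold for randomized regressors too. A union bound gives $\mathbb P(U'\le u|Y)\le\Psi$. By Lemma A.2, for small $\kappa$,
$$\mathbb P(U'\le a)=\mathrm{negl}.\tag{13}$$

To control $U_1$, let $Z=Y-f^*(X)$, $v=f(X)-f^*(X)$ and $\zeta=\langle Z,v\rangle/\|v\|$, with $\zeta=0$ if $v=0$. Then
$$\|Y-f(X)\|^2=\|Z\|^2-2\|v\|\zeta+\|v\|^2\ge\|Z\|^2-\zeta^2.\tag{14}$$
Given $X$, the variable $\zeta$ is centered and sub-Gaussian with parameter $\nu$. So for each $c>0$, the event
$$|\zeta|\le c\sqrt n/2,\qquad \big|\|Z\|^2-n\sigma^2\big|\le cn,\qquad |\log\xi_1|\le cn\tag{15}$$
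is overwhelming.

Now choose $\alpha$ with $\limsup\frac1n\log N<\alpha<\alpha_c$. By Lemma 3.2, we can choose $\kappa$ small enough that (13) holds and $u^*-\kappa>\sigma^2/2s$. Let $U_0=\|Z\|^2/2s+\log\xi_1$. Define $\tilde U=U_1$ if $\|v\|\le c\sqrt n$, and $\tilde U=U_0$ otherwise. Since $\mathbb E[\zeta|X]=0$, the identity in (14) gives $\mathbb E\tilde U\ge\mathbb EU_0$.

On the event (15) we have $\tilde U\le U_1$, and also $\tilde U\le a$ if $c$ is small. With (13), this shows that $\tilde U\le U$ with overwhelming probability. Since $(\tilde U-U)_+$ has $L^2$ norm $O(n)$, the Cauchy–Schwarz inequality gives
$$\mathbb EU\ge\mathbb EU_0-\mathrm{negl}.$$
For $f=f^*$, on the other hand, $U\le U_0$. By (11),
$$2s\Delta_N(f)\ge2s\big(\mathcal L_N(f)-\mathcal L_N(f^*)\big)\ge\mathcal E(f)-\lambda\cdot\mathrm{negl}.\qquad∎$$

### A.5 Proof of Theorem 4.2

We treat finite $N$ first and write $f=f_n$. Note that $n\epsilon_n$ has the same order as $\min(\lambda,n)$, and that $(1+\lambda)\,\mathrm{negl}=o(n\epsilon_n)$.

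**Step 1: Parameters.** Fix $0<\delta<1/10$, and take $h,r_0,\gamma_\pm$ from Lemma A.4. Since $h\le\delta/2$,
$$1-\gamma_->mh(1-3\delta),\qquad \gamma_+-1<mh(1+3\delta).$$
Choose $r<\min(r_0,\delta,\sqrt w/2)$ so small that $w_\pm=(\sqrt w\pm2r)^2$ satisfy
$$w_--\gamma_-w_+\ge wmh(1-3\delta),\qquad \gamma_+w_+-w_-\le wmh(1+3\delta),\qquad w_+-w_-\le\delta^2w.\tag{16}$$
Next choose $\kappa\le\alpha/3$, small enough for Lemma A.2, with $u^*+\kappa<\sigma^2/2s$. This is possible by Lemma 3.2. Take $A$ from Lemma A.2, and $H_0,c_1$ from Lemma A.3. Define
$$V(H)=\mathbb E\Big[\mathbf 1_A(Y)\int_a^be^{-\Psi_H(Y,u)}\,du\Big]\in[0,b-a].$$
The functional $V$ is convex, and it is unchanged when the coordinates of $H$ are permuted. We compare it with
$$\mathbb EU=a+\int_a^b\mathbb P(U>u)\,du+\mathbb E(U-b)_+-\mathbb E(a-U)_+.\tag{17}$$

**Step 2: Extracting a codebook from $f$.** By (14) and (15), $\mathbb P(U_1\le b)$ is negligible. By (13), so is $\mathbb P(U\le a)$. The Cauchy–Schwarz inequality then shows that $\mathbb E(a-U)_+$ is negligible.

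Predictions outside $G$ contribute at most $\Psi^\circ_{H_f}$ to $\Psi_{H_f}$. Hence (12), (17) and Lemma A.2 give
$$\mathbb EU\ge a+V(H_f|_G)-\mathrm{negl},$$
where $H_f|_G$ is the unnormalized restriction to $G$.

Let $\bar H$ be the average of $H_f|_G$ over all coordinate permutations, and put
$$H=(1-e^{-c_1n/2})\bar H+e^{-c_1n/2}H_0.$$
This is an exchangeable measure on $G$. Its mass $\epsilon\in(0,1]$ differs negligibly from $\mathbb P(f(X)\in G)$. Convexity gives $V(H)\le V(H_f|_G)+\mathrm{negl}$, so
$$\mathbb EU\ge a+V(H)-\mathrm{negl}.\tag{18}$$
By Lemma A.3,
$$\Psi_H(Y,b)\ge e^{c_1n/2}\quad\text{with overwhelming probability.}\tag{19}$$

Let $S=\{x:f(x)\in G,\ W_2(\hat P_{f^*(x)},\mu)\le r\}$. Since $\mu$ is sub-Gaussian, $\mathbb P(X\in S)$ differs negligibly from $\epsilon$. For $x\in S$,
$$\|f(x)-f^*(x)\|^2\ge nW_2^2(\hat P_{f(x)},\hat P_{f^*(x)})\ge nw_-.$$
Therefore
$$\mathcal E(f)\ge\epsilon nw_--\mathrm{negl}.\tag{20}$$

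**Step 3: Competitors with the same codeword law.** Let $\gamma\in\{\gamma_-,1,\gamma_+\}$ satisfy $\gamma\epsilon\le1$. Define a randomized regressor as follows. With probability $1-\gamma\epsilon$, output $f^*(X)$. Otherwise, draw an independent $\theta\sim H/\epsilon$ and output its entries in the same order as those of $f^*(X)$, breaking ties uniformly at random.

The ranks of $f^*(X)$ form a uniform permutation, and $H$ is exchangeable. So the rearranged vector again has law $H/\epsilon$, and the law of the prediction dominates $\gamma H$. The squared distance from the rearranged vector to $f^*(X)$ is $nW_2^2(\hat P_\theta,\hat P_{f^*(X)})$. Since $\mathbb EW_2^2(\hat P_{f^*(X)},\mu)\to0$, the excess risk is at most $\gamma\epsilon nw_+$ for large $n$.

For this regressor, (12) gives
$$\mathbb P(U>u)\le\mathbb P(Y\notin A)+\mathbb E\big[\mathbf 1_A(Y)e^{-\gamma\Psi_H(Y,u)}\big].$$
By (19), this is negligible at $u=b$. Its $U_1$ has $L^2$ norm $O(n)$, so $\mathbb E(U-b)_+$ is negligible. By (17), it has $\mathbb EU\le a+V(\gamma H)+\mathrm{negl}$.

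Lemma A.1 applies, with $\Omega$ equal to $G$ together with one isolated point that stands for the output $f^*(X)$. Combining it with (11), (18) and the near-optimality of $f$ gives
$$\mathcal E(f)\le\gamma\epsilon nw_++2s\lambda\big(V(\gamma H)-V(H)\big)+o(n\epsilon_n).\tag{21}$$

**Step 4: Thinning and thickening.** The function $e^{-x}$ is decreasing and 1-Lipschitz on $[0,\infty)$. By (8) and Lemma A.2,
$$V(\gamma_-H)\le\mathbb E\Big[\mathbf 1_A\int_{a-h_+}^{b-h_+}e^{-\Psi_H}\,du\Big]+\mathrm{negl}\le V(H)+h_++\mathrm{negl},$$
$$V(\gamma_+H)\le\mathbb E\Big[\mathbf 1_A\int_{a+h_-}^{b+h_-}e^{-\Psi_H}\,du\Big]+\mathrm{negl}\le V(H)-h_-+\mathrm{negl}.$$
The last inequality uses two facts about $\mathbb E[\mathbf 1_Ae^{-\Psi_H(Y,u)}]$. It is at least $1-\mathrm{negl}$ for $u\le a+1$, by Lemma A.2. It is negligible for $u\ge b$, by (19).

Apply (21) with $\gamma=\gamma_-$, and use (20), (16) and $s/m=\tau$. This gives
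$$\epsilon nw\le2\tau\lambda\,\frac{1+\delta}{1-3\delta}+o(n\epsilon_n).$$
If $\gamma_+\epsilon\le1$, the same argument with $\gamma=\gamma_+$ gives
$$\epsilon nw\ge2\tau\lambda\,\frac{1-\delta}{1+3\delta}-o(n\epsilon_n).$$
Otherwise $\epsilon>1/\gamma_+\ge1-\delta$. Since also $\epsilon\le1$, in every case
$$\epsilon/\epsilon_n=1+O(\delta)+o(1).\tag{22}$$
Finally, (20) and (21) with $\gamma=1$ give
$$\epsilon nw_--o(n\epsilon_n)\le\mathcal E(f)\le\epsilon nw_++o(n\epsilon_n).\tag{23}$$
Letting $n\to\infty$ and then $\delta\to0$ proves (5).

**Step 5: The form of $f$.** The function $\|f-f^*\|^2-nw_-\mathbf 1_S$ is nonnegative. By (23) and (16), its mean is at most $\delta^2\epsilon nw+o(n\epsilon_n)$. Let
$$S'=\{x\in S:\|f(x)-f^*(x)\|^2\le n(w_-+\delta w)\}.$$
Markov's inequality gives $\mathbb P(X\in S\setminus S')\le\delta\epsilon+o(\epsilon_n)$. With (22), it follows that
$$\frac{\mathbb P(X\in S')}{\epsilon_n}=1+O(\delta)+o(1),\qquad \frac{\mathbb E\big[\|f(X)-f^*(X)\|^2\mathbf 1\{X\notin S'\}\big]}{nw\epsilon_n}=O(\delta)+o(1).$$

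For $x\in S'$, the law $\hat P_{f^*(x),f(x)}$ has marginals within $\delta$ of $\mu$ and $Q$, and transport cost at most $(1+\delta)w$. As $\delta\to0$, any sequence of such laws is tight and has convergent second moments. Its limit points are optimal couplings of $\mu$ and $Q$. The only optimal coupling for quadratic cost on the line is $\pi^*$. Hence these laws approach $\pi^*$ uniformly in $W_2$. Letting $\delta\to0$ slowly enough with $n$, and taking $S_n=S'$, proves (i)–(iii).

**The case $N=\infty$.** Put $m=1$ and $u^*=\Phi(s)$, and redefine
$$\Psi_H(y,u)=\int e^{u-\ell(y,\theta)}\,dH(\theta),\qquad U=\log\xi_1-\log\int e^{-\ell(Y,\theta)}\,dH_f(\theta).$$
Then (11) holds, and $\mathbb P(U>u|Y)=e^{-\Psi_{H_f}(Y,u)}$ exactly. There is no term $U_1$, so $\kappa$ only has to be small enough for Lemma A.2. Jensen's inequality gives
$$\log\xi_1\le U\le\log\xi_1+\int\ell(Y,\theta)\,dH_f(\theta),$$
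which supplies the $L^2$ bounds in Steps 2 and 3.

The proof of Lemma A.2 gives the same two bounds. The proof of Lemma A.3 gives the positive exponent $R_s-R'+\kappa/2-2c$. The inequalities (8) hold for all $u$ with $h=\delta/2$ and $C=0$, because $\Psi_H(y,u+t)=e^t\Psi_H(y,u)$ for every $t$. Steps 1–5 therefore apply. ∎

### A.6 Proofs for Section 5

**Proof of Corollary 1.** Here $P=\mathcal N(0,1)$, $\mu=\mathcal N(0,\rho^2)$ and $\sigma^2=1-\rho^2$. The Gaussian distortion-rate function is $D(R)=e^{-2R}$, with reproduction law $\mathcal N(0,1-e^{-2R})$ [1]. Thus
$$R_t=\tfrac12\big(\log\tfrac1t\big)_+,\qquad Q_t=\mathcal N(0,(1-t)_+),\qquad \Phi(t)=\begin{cases}\frac12\log\frac1t+\frac12,&t\le1,\\ \frac1{2t},&t\ge1.\end{cases}$$
The function $\Phi(t)-\sigma^2/2t$ increases up to $t=\sigma^2$ and then decreases. This gives $\alpha_c$. The formula for $R_t$ gives $\tau$, and $w=(\rho-\rho_\tau)^2$.

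If $s>\sigma^2$, then $\tau>\sigma^2$. If $s<\sigma^2$ and $\alpha>\alpha_c$, then $\tau<\sigma^2$. In both cases $w>0$, so Theorem 4.2 applies. The coupling $\pi^*$ is supported on the line through the origin with slope $\rho_\tau/\rho$, so (iii) gives the last claim. ∎

**Proof of Corollary 2.** The second marginal of $\Pi_\tau$ is $Q_\tau$. By (3), the function
$$\theta\mapsto\int\frac{e^{-(y-\theta)^2/2\tau}}{z_\tau(y)}\,dP(y)$$
therefore equals $1$ almost everywhere under $Q_\tau$. Since $P$ has compact support, this function is analytic and tends to $0$ at infinity. It can equal $1$ at only finitely many points. So $Q_\tau$ has finite support, and $Q_\tau\ne\mu$. ∎
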